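\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vv}{\boldsymbol{v}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{QUERY COMPLEXITY OF COMPRESSIVE SENSING RECOVERY USING STABLY
INVERTIBLE GENERATIVE MODELS WITH GAUSSIAN LATENT VARIABLES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A projector network, trained in advance to invert a generative model, can speed up compressive sensing recovery. We ask how far this can go when cost is the number of generator evaluations and all other computation is free. We assume a Lipschitz generator with a $1$-Lipschitz inverse, and a standard Gaussian latent vector in $\R^L$. Let $\Gamma$ bound the standard deviation of the generator's Jacobian in Frobenius norm. For $\Gamma$ between a large constant and $L/2$, we construct generators on which accurate recovery of the latent vector takes $2^{\Omega(\Gamma)}$ evaluations, even with an arbitrarily trained projector of $2^{cL}$ bits. Conversely, retraining the projector during recovery succeeds with $2^{O(\Gamma\sqrt{\log L})}$ evaluations, up to polynomial factors, from a nearly linear number of Gaussian measurements. In particular, every generator of bounded distortion can be inverted on most inputs with $2^{O(\sqrt{L\log L})}$ evaluations, although its worst input can require $2^{\Omega(L)}$.
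\end{abstract}

\section{INTRODUCTION}
Compressive sensing (CS) asks for a signal $x^*\in\R^N$ given $y=\Phi x^*+w$, where $\Phi$ has $M\ll N$ rows and $w$ is noise. If $x^*=G(z^*)$ for a Lipschitz generator $G$ with $L$ inputs, the number of measurements can be nearly linear in $L$ \cite{bora}. The guarantee concerns a global least squares minimizer, however. Searching a net of the latent space for it takes exponentially many evaluations of $G$.

Xu, Zeng and Romberg \cite{xzr} avoid this search. They train a \emph{projector} to map generated samples back to their random latent vectors. Their algorithm, F-CSRG, then calls the projector and the generator once per iteration. It is fast in their experiments, but their theorem is again about the global minimizer. This leaves two questions. If a well-behaved projector exists, how many evaluations of $G$ does recovery need? How much of that cost can training in advance remove?

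We study these questions under assumptions that favor a projector. The latent vector is random, $z^*\sim\N(0,I_L)$, as it is in training. The generator satisfies
\begin{equation}\label{eq:bilip}
\|z-z'\|\le\|G(z)-G(z')\|\le T\|z-z'\|\qquad\text{for all }z,z'\in\R^L .
\end{equation}
Up to the scale of $G$, the left inequality says that an exact Lipschitz projector exists. Our bounds are in terms of
\begin{equation}\label{eq:gamma}
\Gamma(G)=\big(\E\|\nabla G(z^*)-\E\nabla G(z^*)\|_F^2\big)^{1/2},
\end{equation}
where $\nabla G$ is the Jacobian. This quantity is zero for affine generators and is at most $T\sqrt L$.

In this paper, we show that the logarithm of the number of evaluations needed is of order $\Gamma$, up to a factor $\sqrt{\log L}$ and additive logarithmic terms. The lower bound holds when $\Gamma$ lies between a large constant and $L/2$. It applies to every method that outputs a latent vector, and it survives any training that stores at most $2^{cL}$ bits. The upper bound uses no advance training. It retrains the projector on a sequence of shrinking Gaussian neighborhoods.

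We know of no earlier subexponential bound that covers all generators of bounded distortion, even for random latent vectors. Two restrictions matter. We count evaluations, not running time. Also, our hard generators have Lipschitz constant as large as $\Gamma$, so we do not show that the exponent $\sqrt L$ is necessary when $T$ is constant.

\section{Related Work}
The measurement bound of Bora et al.\ \cite{bora} is essentially optimal \cite{kamath,liu}. Efficient recovery is known under further assumptions, such as random weights \cite{hand} or a projection oracle \cite{shah}. The closest results assume \eqref{eq:bilip} together with smoothness. Latorre et al.\ \cite{latorre} show that a linearized ADMM converges to a neighborhood of a solution. Nguyen et al.\ \cite{nguyen} analyze Langevin dynamics under an added monotonicity condition. Their iteration count depends on a Cheeger constant whose general lower bound is exponentially small. We assume neither smoothness nor monotonicity.

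Inverting an explicitly given network at a worst-case target is NP-hard \cite{lei} and has conditional exponential lower bounds \cite{keles}. Pareek and Risteski \cite{pareek} compare the size of an encoder with that of its generator. Our lower bound is unconditional and holds for random targets, but it treats the generator as a black box. Its generators have exponentially long descriptions, which is unavoidable because the projector could otherwise store them.

The tools in our proofs are known. We learn $G$ by the low-degree method \cite{lmn} in its Hermite form \cite{kos}. The use of a Johnson--Lindenstrauss (JL) embedding with Kirszbraun's theorem to obtain a Lipschitz decoder follows \cite{cohen}. The shrinking neighborhoods are a form of stochastic localization \cite{eldan,ems}, and we compare exact and approximate paths by relative entropy, as in the analysis of diffusion models \cite{chen}. Lemma~\ref{lm:scales} is a Gaussian estimate in the spirit of Dorronsoro \cite{dorronsoro}. The new observation is that the relative entropy need not be small. With polynomials of degree $d$ it is $O(1+\Gamma^2/d)$ over all scales together, and independent restarts can pay for it.

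The lower bound uses the Gaussian partitions of \cite{kms}. It also uses the cryptographic principle that a public random ``salt'' defeats preprocessing \cite{dgk,cdgs}, with a random subset argument as in \cite{dtt}.

\section{ALGORITHMS}\label{sec:alg}
Write $C$ and $c$ for positive absolute constants, which may change from line to line. An \emph{evaluation} returns $G(z)$ at a chosen point $z$. Let $h_\alpha$ be the orthonormal Hermite polynomials on $\R^L$. There are $B=\binom{L+d}{d}$ of them with degree $|\alpha|\le d$.

The basic step, $\textsc{Train}(\mu,\sigma)$, is a local version of Method~I of \cite{xzr} that acts directly on measurements. It has a degree $d\ge1$ and tolerances $\theta,\eta\in(0,1]$. Draw $n_0=\lceil T^2(L+2d)B/\theta^2\rceil$ independent standard Gaussian vectors $g_i$, and form the polynomial
\begin{equation}\label{eq:poly}
p(\mu+\sigma g)=G(\mu)+\sum_{|\alpha|\le d}h_\alpha(g)\,
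\frac1{n_0}\sum_{i=1}^{n_0}\big(G(\mu+\sigma g_i)-G(\mu)\big)h_\alpha(g_i).
\end{equation}
Return a $2$-Lipschitz map $P:\R^M\to\R^L$ for which
\[
\big(\E_{z\sim\N(\mu,\sigma^2I)}\|P(\Phi p(z))-z\|^2\big)^{1/2}
\]
is within $\eta$ of its infimum over all such maps. For measurability, take the first suitable member of a fixed countable family that is dense under locally uniform convergence. This minimization involves only $p$, so the step uses $n_0+1$ evaluations.

Algorithm~\ref{alg} moves $\mu$ halfway toward the projector's estimate, adds noise, halves the variance, and trains again. It rounds its last estimate to a finite set $\mathcal C\subset\R^L$ that does not depend on $G$. We write $[z]$ for a nearest point of $\mathcal C$ to $z$. The set and the parameters are specified in Section~\ref{sec:upper}.

\begin{algorithm}[htb]
\caption{CS recovery with a retrained projector}\label{alg}
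\begin{algorithmic}
\STATE Given $\Phi$ and $y$, put $\sigma_j^2=2^{-j}$.
\FOR{each of $n_1$ independent runs}
\STATE $\mu_0=0$
\FOR{$j=0,\dots,J$}
\STATE $P_j=\textsc{Train}(\mu_j,\sigma_j)$ and $\hat z_j=P_j(y)$
\STATE If $j<J$, put $\mu_{j+1}=\frac12(\mu_j+\hat z_j+\sigma_jg)$ with a fresh $g\sim\N(0,I_L)$.
\ENDFOR
\STATE Record the candidate $[\hat z_J]$.
\ENDFOR
\STATE Return a candidate $\hat z$ that minimizes $\|y-\Phi G(\hat z)\|$.
\end{algorithmic}
\end{algorithm}

The lower bound covers a broad class of methods. An \emph{$(S,Q)$-scheme} is a randomized procedure with two stages.
\begin{itemize}
\item The training stage does not see the signal. It either stores $S$ bits that depend on $G$ in an arbitrary way, or makes $S$ evaluations and keeps all the answers.
\item The recovery stage receives the stored information and the whole signal $G(z^*)$. It makes at most $Q$ adaptive evaluations and outputs $\hat z\in\R^L$.
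\end{itemize}
A scheme can draw $\Phi$ and form $y$ for itself. Thus F-CSRG, with an $S$-bit projector and fewer than $Q$ iterations, is an $(S,Q)$-scheme under either training method of \cite{xzr}.

\section{Test cases and results}
We report no numerical experiments. This section applies Theorem~\ref{thm:main}, stated below, to three classes of generators.

\subsection{Bounded distortion}
Suppose $T$ is constant, so that $\Gamma(G)=O(\sqrt L)$, and there is no noise. Algorithm~\ref{alg} then reaches any inverse polynomial accuracy on a Gaussian latent vector from $O(L\log L)$ measurements and $2^{O(\sqrt{L\log L})}$ evaluations.

A standard hiding argument shows that the randomness of $z^*$ is needed. For $\|e\|=\sqrt L$, put
\[
\chi(z)=\big(1-2\|z-e\|/\sqrt L\big)_+,\qquad
G_e(z)=\sqrt2\,\big(z-\chi(z)e,\ \sqrt L\,\chi(z)\big).
\]
This map satisfies \eqref{eq:bilip} with $T=6$. The signal $G_e(e)=(0,\sqrt{2L})$ does not depend on $e$. Neither does an evaluation at distance at least $\sqrt L/2$ from $e$. For uniform $e$, a fixed point is closer than this with probability at most $e^{-3L/8}$, by the usual bound on spherical caps. Locating every latent vector to within $\sqrt L/3$ therefore takes $2^{\Omega(L)}$ evaluations.

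\subsection{Structured latent variables}
As in \cite{xzr}, split the latent vector into a codeword $\vc\in\R^D$, $D\ge2$, and a remainder $\vv$ with $\|G(\vc,\vv)-G(\vc,0)\|\le\beta$, where $0<\beta\le1/2$. Suppose $G(\cdot,0)$ satisfies \eqref{eq:bilip}, the true codeword is standard Gaussian, and the signal is independent of $\Phi$. With probability $1-2e^{-cM}$, the remainder changes the measurements by at most $2\beta$. Treating this change as noise gives error $O(T\beta)$ from $O(D\log(TD/\beta))$ measurements. Up to polynomial factors, the number of evaluations is $2^{O(T\sqrt{D\log D})}$.

\subsection{A class with nearly matching bounds}
Table~\ref{tab} treats $T=\Gamma=\sqrt L$. The best possible error falls only logarithmically with the number of evaluations, and is still at least $cL^{1/4}$ at $2^{c\sqrt L}$ evaluations. It is negligible at $2^{C\sqrt{L\log L}}$. Even an exponentially large projector does not give accurate recovery before the first of these budgets.

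\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Method & Training $S$ & Recovery $Q$ & Latent error\\ \hline
One projector, $d\le L$ & $L^{O(d)}$ & $0$ & $\le C\sqrt{L/d}$\\ \hline
Any scheme & $2^{c\sqrt L}$ & $2^{c\sqrt L}$ & $\ge cL^{1/4}$\\ \hline
Any scheme & $2^{cL}$ & $2^{c\sqrt L}$ & $\ge c$\\ \hline
Algorithm~\ref{alg} & $0$ & $2^{C\sqrt{L\log L}}$ & $\le 1/L$\\ \hline
\end{tabular}
\caption{Noiseless recovery of a Gaussian latent vector, for large $L$ and the hardest generator with $T=\Gamma=\sqrt L$. Each bound holds with probability at least $0.9$.}\label{tab}
\end{table}

\section{Theoretical recovery guarantee and lower bound}
Let $\mathcal G(L,T,\Gamma)$ be the class of maps $G:\R^L\to\R^N$, for any $N$, that satisfy \eqref{eq:bilip} and $\Gamma(G)\le\Gamma$.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ for which the following holds. Let $L\ge2$ and $z^*\sim\N(0,I_L)$.

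For (a) and (b), let $G\in\mathcal G(L,T,\Gamma)$, where $1\le\Gamma\le T\sqrt L$, and let $0<\delta\le1$. The numbers $T,\Gamma,\delta$ are known. Let $\Phi$ be independent of $z^*$, with i.i.d.\ $\N(0,1/M)$ entries and $M\ge CL\log(TL/\delta)$ rows. Let $y=\Phi G(z^*)+w$, where $\|w\|\le\delta$ and $w$ may depend on $z^*$ and $\Phi$.
\begin{itemize}
\item[(a)] For each integer $d\ge1$, one call to $\textsc{Train}(0,1)$ with at most $CT^2(L+d)\binom{L+d}{d}\delta^{-2}$ evaluations gives a projector $P$ such that, with probability at least $0.99$,
\[
\|P(y)-z^*\|\le C\big(\Gamma/\sqrt d+\delta\big).
\]
\item[(b)] Algorithm~\ref{alg} uses at most
\[
\big(TL\log(4/\delta)\big)^C\exp\Big(C\,\Gamma\sqrt{\log(e+L/\Gamma)}\Big)
\]
evaluations and, with probability at least $0.99$, returns $\hat z$ with
\[
\|\hat z-z^*\|\le\|G(\hat z)-G(z^*)\|\le CT\delta .
\]
\end{itemize}
For (c), let $C\le\Gamma\le L/2$, and let $k$ be an integer with $\max\{C,\Gamma^2/L\}\le k\le L/2$.
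\begin{itemize}
\item[(c)] For every $(S,Q)$-scheme with $S\le2^{ck}$ and $Q\le2^{c\min\{k,\Gamma\}}$, there is a generator $G\in\mathcal G(L,\Gamma,\Gamma)$ with $N\le35L$ such that, with probability at least $0.9$,
\[
\|G(\hat z)-G(z^*)\|\ge\|\hat z-z^*\|\ge c\,\Gamma/\sqrt k .
\]
\end{itemize}
\end{theorem}

The only regularity required of $G$ is \eqref{eq:bilip}. Its Jacobian exists almost everywhere and may be discontinuous, as in a ReLU network. Given $\Gamma$, the Lipschitz constant affects the cost in (b) only polynomially, and the accuracy affects it only polylogarithmically.

The lower bound has two ranges. For $k\le\Gamma$, part (c) says that a total budget of $2^{ck}$ evaluations leaves an error of order $\Gamma/\sqrt k$. When $k\ge C\log L$, part (a) comes within a factor $O(\sqrt{\log L})$ of this on the same class. Training once is therefore nearly optimal at such budgets. For $k=\lfloor L/2\rfloor$, part (c) says that an error below $c\Gamma/\sqrt L$ needs either $S=2^{\Omega(L)}$ or $Q=2^{\Omega(\Gamma)}$. Part (b) nearly attains the second alternative with $S=0$.

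\subsection{Proof of the upper bounds}\label{sec:upper}
We use three standard facts.
\begin{itemize}
\item For fixed $x$, $\E\|\Phi x\|^2=\|x\|^2$, and $\frac12\|x\|\le\|\Phi x\|\le2\|x\|$ with probability at least $1-2e^{-cM}$. This is the Gaussian JL lemma \cite{vershynin}.
\item A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant \cite{kirszbraun}.
\item Let $W_n$ be the squared Gaussian $L^2$ norm of the degree-$n$ Hermite component of $G$. Then $\E\|\nabla G\|_F^2=\sum_nnW_n$ and $\|\E\nabla G\|_F^2=W_1$. For $\rho$-correlated standard Gaussian vectors $z,z'$, we have $\E\langle G(z),G(z')\rangle=\sum_n\rho^nW_n$ \cite[Ch.~11]{odonnell}.
\end{itemize}
In particular, $\Gamma(G)^2=\sum_{n\ge2}nW_n$.

\medskip\noindent\textbf{\textit{Polynomial approximation at all scales:}}
Let $t(\mu,\sigma)$ be the squared distance in $L^2(\N(\mu,\sigma^2I))$ from $G$ to the polynomial maps of degree at most $d$. Put $t_j=\E\,t(\mu,\sigma_j)$, where $\mu\sim\N(0,(1-\sigma_j^2)I)$.

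Let $g,g'$ be $\rho$-correlated standard Gaussian vectors, independent of $\mu$. Then $\mu+\sigma_jg$ and $\mu+\sigma_jg'$ are standard Gaussian with correlation $1-\sigma_j^2+\sigma_j^2\rho$, so
\[
\E\langle G(\mu+\sigma_jg),G(\mu+\sigma_jg')\rangle=\sum_nW_n(1-\sigma_j^2+\sigma_j^2\rho)^n .
\]
Conditioning on $\mu$ shows that the coefficient of $\rho^i$ is the expected degree-$i$ Hermite weight of $g\mapsto G(\mu+\sigma_jg)$. Hence
\[
t_j=\sum_{n>d}W_n\,\Prob\{\mathrm{Bin}(n,2^{-j})>d\}.
\]
The probability here equals $\Prob\{V\le2^{-j}\}$, where $V$ is the $(d+1)$-th smallest of $n$ independent uniform variables on $[0,1]$. Since $V\sim\mathrm{Beta}(d+1,n-d)$,
\[
\sum_{j\ge0}2^j\,\Prob\{V\le2^{-j}\}\le\E\frac2V=\frac{2n}{d}.
\]
Summing over $n>d\ge1$ gives a bound that does not depend on the number of scales.

\begin{lemma}\label{lm:scales}
For every $d\ge1$, $\ \sum_{j\ge0}t_j/\sigma_j^2\le2\Gamma(G)^2/d$.
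\end{lemma}

\noindent\textbf{\textit{Accuracy of one trained projector:}}
Let $\mathcal C$ be a maximal $\eta/2$-separated subset, containing $0$, of the ball of radius $3L/\eta$. A volume comparison gives $\log|\mathcal C|\le CL\log(L/\eta)$. Since $\E\|z^*\|^4\le3L^2$,
\begin{equation}\label{eq:net}
\E\|z^*-[z^*]\|^2\le\eta^2/4+\E\|z^*\|^4/(3L/\eta)^2\le\eta^2 .
\end{equation}
Let $\mathcal E$ be the event that $\Phi$ preserves all distances in $G(\mathcal C)$ within a factor $2$. If $M\ge CL\log(L/\eta)$, then $\Prob(\mathcal E)\ge0.999$. On $\mathcal E$, condition \eqref{eq:bilip} and Kirszbraun's theorem give a $2$-Lipschitz map $\Psi$ with $\Psi(\Phi G(a))=a$ for all $a\in\mathcal C$.

The Hermite recurrence gives $\E[\|g\|^2h_\alpha(g)^2]=L+2|\alpha|$. Each coefficient estimate in \eqref{eq:poly} is thus unbiased with variance at most $T^2\sigma^2(L+2d)/n_0$. Write $\|\cdot\|_\nu$ for the $L^2$ norm under $\nu=\N(\mu,\sigma^2I)$. By orthogonality,
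\begin{equation}\label{eq:fit}
\E\|G-p\|_\nu^2\le t(\mu,\sigma)+\theta^2\sigma^2 .
\end{equation}
On $\mathcal E$, the map $\Psi$ competes in the minimization that defines $P$. Therefore
\begin{align*}
\|P(\Phi G(z))-z\|_\nu
&\le2\|\Phi(G-p)\|_\nu+\|\Psi(\Phi p(z))-z\|_\nu+\eta\\
&\le4\|\Phi(G-p)\|_\nu+2\|\Phi(G(z)-G([z]))\|_\nu+\|z-[z]\|_\nu+\eta .
\end{align*}
Now take $\sigma=\sigma_j$ and $\mu\sim\N(0,(1-\sigma_j^2)I)$, independent of $\Phi$. Then $z\sim\nu$ is marginally standard Gaussian, and $p$ is independent of $\Phi$. By \eqref{eq:net}, \eqref{eq:fit} and $T\ge1$, the last line has root mean square at most $4(t_j+\theta^2\sigma_j^2)^{1/2}+4T\eta$. We have shown the following.

\begin{lemma}\label{lm:train}
Let $\mu\sim\N(0,(1-\sigma_j^2)I)$ and $z-\mu\sim\N(0,\sigma_j^2I)$. Suppose these two vectors, $\Phi$, and the training randomness are independent. Then $P=\textsc{Train}(\mu,\sigma_j)$ satisfies
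\[
\E\big[\ind_{\mathcal E}\|P(\Phi G(z))-z\|^2\big]\le32\,(t_j+\theta^2\sigma_j^2+T^2\eta^2).
\]
\end{lemma}

To prove part (a), take $j=0$, $\theta=\delta$ and $\eta=\delta/T$. We have $t_0\le2\Gamma^2/d$, and the noise moves $P(y)$ by at most $2\delta$. Markov's inequality finishes the proof.

\medskip\noindent\textbf{\textit{Comparison with a guided run:}}
For part (b), set
\begin{gather*}
\ell=\log(e+L/\Gamma),\qquad d=\lceil\Gamma/\sqrt\ell\,\rceil,\qquad K=1+\Gamma^2/d,\\
J=\lceil\log_2(K/\delta^2)\rceil,\qquad\theta^2=1/(J+1),\qquad\eta=\theta\sigma_J/T .
\end{gather*}
Then $\delta^2/(2K)\le\sigma_J^2\le\delta^2/K$. Also $\log(L/\eta)\le C\log(TL/\delta)$, so $\Prob(\mathcal E)\ge0.999$.

Lemma~\ref{lm:train} does not apply to an actual run, in which $\mu_j$ depends on the errors of earlier projectors. Consider instead a \emph{guided} run. It computes $P_j$ and $\hat z_j$ in the same way, but uses the update
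\[
\mu_{j+1}=\tfrac12(\mu_j+z^*+\sigma_jg).
\]
Suppose $e_j=z^*-\mu_j$ is $\N(0,\sigma_j^2I)$ and independent of $\mu_j$, as it is for $j=0$. Then
\[
\mu_{j+1}-\mu_j=\tfrac12(e_j+\sigma_jg)\qquad\text{and}\qquad e_{j+1}=\tfrac12(e_j-\sigma_jg)
\]
are independent $\N(0,\sigma_{j+1}^2I)$ vectors, and are independent of $\mu_j$. These centers depend on neither $\Phi$ nor the training randomness. By induction, Lemma~\ref{lm:train} applies at every step of the guided run. Including the noise, it gives
\[
\E\big[\ind_{\mathcal E}\|\hat z_j-z^*\|^2\big]\le64\,(t_j+2\theta^2\sigma_j^2)+8\delta^2\qquad(0\le j\le J).
\]
Define
\[
\Lambda=\sum_{j=0}^J\sigma_j^{-2}\,\E_{\rm guided}\big[\|\hat z_j-z^*\|^2\,\big|\,z^*,\Phi,w\big].
\]
By Lemma~\ref{lm:scales},
\[
\E[\ind_{\mathcal E}\Lambda]\le128\,\Gamma^2/d+128+16\,\delta^2/\sigma_J^2\le160K .
\]
With probability at least $0.998$, therefore, $\mathcal E$ holds and $\Lambda\le C_1K$, where $C_1=160000$. Fix such a triple $(z^*,\Phi,w)$. Let $\Prob_{\rm g}$ and $\Prob_{\rm a}$ be the conditional laws of a guided and an actual run, including their training randomness.

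Given the same history, both runs train in the same way. Their next centers are Gaussian with covariance $\sigma_j^2I/4$, and the means differ by $(\hat z_j-z^*)/2$. The chain rule for relative entropy gives
\[
\mathrm{KL}(\Prob_{\rm g}\,\|\,\Prob_{\rm a})
=\sum_{j<J}\frac{\E_{\rm g}\|\hat z_j-z^*\|^2}{2\sigma_j^2}\le\frac{C_1K}{2}.
\]
The last term of $\Lambda$ gives $\E_{\rm g}\|\hat z_J-z^*\|^2\le C_1\delta^2$. Thus $H=\{\|\hat z_J-z^*\|^2\le2C_1\delta^2\}$ has $\Prob_{\rm g}(H)\ge1/2$. By data processing,
\[
\mathrm{KL}(\Prob_{\rm g}\,\|\,\Prob_{\rm a})\ge\Prob_{\rm g}(H)\log\frac1{\Prob_{\rm a}(H)}-\log2 .
\]
Combining these inequalities bounds the success probability of an actual run.

\begin{lemma}\label{lm:run}
With probability at least $0.998$ over $(z^*,\Phi,w)$, the event $\mathcal E$ holds and one run of Algorithm~\ref{alg} achieves $\|\hat z_J-z^*\|^2\le2C_1\delta^2$ with conditional probability at least $\frac14e^{-C_1K}$.
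\end{lemma}

\noindent\textbf{\textit{Selecting a successful run:}}
Take $n_1=\lceil28e^{C_1K}\rceil$. On the event in Lemma~\ref{lm:run}, all runs fail with probability at most $e^{-7}<0.001$. Put $a^*=[z^*]$. By \eqref{eq:net}, $T\eta\le\delta$ and Markov's inequality, with probability at least $0.998$ we have
\[
\|z^*-a^*\|\le C\delta/T\qquad\text{and}\qquad\|y-\Phi G(a^*)\|\le C\delta .
\]
A successful run has $\|[\hat z_J]-a^*\|\le2\|\hat z_J-a^*\|\le C\delta$. On $\mathcal E$, its candidate has residual at most $CT\delta$. The returned candidate has no larger residual. Using $\mathcal E$ once more,
\[
\|G(\hat z)-G(a^*)\|\le2\|y-\Phi G(\hat z)\|+2\|y-\Phi G(a^*)\|\le CT\delta .
\]
Together with $\|G(a^*)-G(z^*)\|\le C\delta$, this proves the error bound.

The algorithm makes at most $n_1(J+1)(n_0+2)$ evaluations. We have $K\le1+\Gamma\sqrt\ell$ and
\[
\log B\le d\log\big(e(1+L/d)\big)\le d\big(1+\ell+\tfrac12\log\ell\big)\le2d\ell\le2\Gamma\sqrt\ell+2\ell .
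\]
Since $e^{2\ell}\le(e+L)^2$, part (b) follows.

\subsection{Proof of the lower bound}
The hard generator hides the signs of small displacements of the latent coordinates. The key that hides them is stored in a random table, at an address that depends on those same signs. The main geometric task is to make room for many addresses while keeping the Jacobian small.

\medskip\noindent\textbf{\textit{Folding the latent coordinates:}}
Fix $0<s\le1$. Let $u$ be the $s$-periodic function with $u(t)=t$ on $[-s/4,s/4]$ and $u(t)=s/2-t$ on $[s/4,3s/4]$. Apply it coordinatewise to $b\in\R^n$, and put
\[
r(b)=\big(b-u(b),\,|u(b)|\big),\qquad R=s\sqrt n ,
\]
with the absolute value also taken coordinatewise. The map $u$ is $1$-Lipschitz, and $\|u(b)\|\le R/4$. In one coordinate, $r$ identifies exactly the pairs $js\pm t$ with $j\in\mathbb Z$ and $0\le t\le s/4$.

Let $b\sim\N(0,I_n)$, and let $b'$ be a conditionally independent copy given $r(b)$. The points $js\pm t$ with $|js|\le1$ and $s/8\le t\le s/4$ fill a subset of $[-5/4,5/4]$ of length at least $1/4$. The Gaussian densities at the two members of such a pair differ by a factor at most $e^{1/2}$. Hence each coordinate of $b-b'$ independently has magnitude at least $s/4$ with probability at least $c$, uniformly in $s$. By Hoeffding's inequality, there is an absolute constant $c_2\in(0,1/8)$ with
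\begin{equation}\label{eq:far}
\Prob\{\|b-b'\|\le2c_2R\}\le e^{-cn}.
\end{equation}
We also have $b-b'=u(b)-u(b')$ and $\|u(b)\|=\|u(b')\|$. Outside the event in \eqref{eq:far}, it follows that
\begin{equation}\label{eq:angle}
\|u(b)\|\ge c_2R,\qquad
\frac{\langle u(b),u(b')\rangle}{\|u(b)\|^2}\le1-4\zeta,\qquad\text{where }\zeta=8c_2^2 .
\end{equation}

\noindent\textbf{\textit{A partition with wide margins:}}
Let $C\le m\le n$. Draw independent vectors $g_1,\dots,g_{2^m}\sim\N(0,I_n)$, and put $X_i(b)=\langle g_i,u(b)\rangle$. Let $\iota(b)$ be the first index that maximizes $X_i(b)$. Define
\[
\chi_i(b)=\min\Big\{1,\ \tau^{-1}\big(X_i(b)-\max_{i'\ne i}X_{i'}(b)\big)_+\Big\},
\qquad\tau=c_3R/\sqrt m .
\]
Only $\chi_{\iota(b)}$ can be nonzero at $b$. We check three properties.

First, since $m\le n$, we have $\max_i\|g_i\|\le C\sqrt n$ with probability at least $0.9$. Each $\chi_i$ is then $C\sqrt m/(c_3s)$-Lipschitz.

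Second, consider $2^m$ independent standard normal variables with maximum $X$. Let $\varphi$ and $F_0$ be the normal density and distribution function. The gap between the two largest variables exceeds $t$ with probability
\[
2^m\!\int\varphi(x+t)F_0(x)^{2^m-1}dx=\E e^{-tX-t^2/2}\ge1-t\sqrt{2m}-t^2/2 ,
\]
because $\E X\le\sqrt{2m}$. Apply this with $t=\tau/\|u(b)\|$, which is at most $c_3/(c_2\sqrt m)$ under \eqref{eq:angle}. For a small absolute $c_3$ and large $m$, the probability over $b$ and the $g_i$ that $\chi_{\iota(b)}(b)<1$ is at most $0.001$.

Third, fix $b,b'$ satisfying \eqref{eq:angle}, and normalize the scores $X_i(b),X_i(b')$ to unit variance. Put $t^2=2(1-\zeta)m\log2$. By the Gaussian tail lower bound, each of the two maxima is below $t$ with probability at most $\exp(-c\,2^{\zeta m}/\sqrt m)$. If both maxima are at least $t$ and $\iota(b)=\iota(b')$, then $X_i(b)+X_i(b')\ge2t$ for some $i$. Each such sum has variance at most $4(1-2\zeta)$, so this has probability at most
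\[
2^m\exp\Big(-\frac{t^2}{2(1-2\zeta)}\Big)\le2^{-\zeta m}.
\]
With \eqref{eq:far}, the probability over $b,b'$ and the $g_i$ that $\iota(b)=\iota(b')$ is at most $2^{-cm}$.

By Markov's inequality, we can fix the $g_i$ so that the Lipschitz bound holds and the last two probability bounds grow by a factor at most $10$. For fixed $g_i$,
\[
\E\max_i\Prob\{\iota(b)=i\mid r(b)\}
\le\Big(\E\sum_i\Prob\{\iota(b)=i\mid r(b)\}^2\Big)^{1/2}
=\Prob\{\iota(b)=\iota(b')\}^{1/2}.
\]
This proves the following lemma, with an absolute constant $c_1>0$.

\begin{lemma}\label{lm:cells}
Let $C\le m\le n$ and $0<s\le1$. There are a map $\iota:\R^n\to\{1,\dots,2^m\}$ and $C\sqrt m/s$-Lipschitz functions $\chi_i:\R^n\to[0,1]$, with $\chi_i(b)=0$ unless $\iota(b)=i$, such that $b\sim\N(0,I_n)$ satisfies
\[
\Prob\{\chi_{\iota(b)}(b)=1\}\ge0.99,\qquad
\E\max_i\Prob\{\iota(b)=i\mid r(b)\}\le2^{-c_1m}.
\]
\end{lemma}

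\noindent\textbf{\textit{The hard generator:}}
Take integers with $C\le m\le\min\{n,k\}$ and $n+k\le L$. Put $s=\sqrt{m/k}$, so that $R=\sqrt{nm/k}$. Split the latent vector as $z=(a,b,v)\in\R^k\times\R^n\times\R^{L-k-n}$. Apply Lemma~\ref{lm:cells} to $b$ with parameters $(n,m,s)$, obtaining $\iota$ and $\chi_i$. Apply it to $a$ with parameters $(k,k,1)$, obtaining $\tilde\iota$ and $\tilde\chi_j$. Set
\[
\omega_{ji}(z)=\min\{\tilde\chi_j(a),\chi_i(b)\},\qquad\omega=\sum_{j,i}\omega_{ji}.
\]
The $\omega_{ji}$ are $C\sqrt k$-Lipschitz, and at most one is nonzero at any point.

Let $\Theta$ be a table with $2^k$ rows, $2^m$ columns, and independent entries $\Theta_{ji}=(\epsilon_{ji},\xi_{ji})$. Each entry is uniform on $\{\pm1\}^n\times\{\pm(32L)^{-1/2}\}^{32L}$. Call $\Theta$ \emph{valid} if the unit vectors $\xi_{ji}$ have pairwise inner products at most $1/2$. There are at most $2^L$ entries. By Hoeffding's inequality, $\Theta$ is valid with probability at least $1-4^Le^{-4L}\ge0.99$.

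Write $u=u(b)$, and let $\odot$ be the coordinatewise product. Define $G_\Theta(z)=(a,v,2F(z))$, where
\begin{equation}\label{eq:hard}
F=(F_1,F_2,F_3,F_4)=\Big(b-u,\ \ (1-\omega)u,\ \ \sum_{j,i}\omega_{ji}\,\epsilon_{ji}\odot u,\ \ R\sum_{j,i}\omega_{ji}\,\xi_{ji}\Big).
\end{equation}
The output dimension is at most $35L$. An evaluation at $z$ is determined by the single entry $\Theta_{\tilde\iota(a),\iota(b)}$.

Suppose $\Theta$ is valid, and use primes for values at a second point $z'$. If two different functions $\omega_{ji}$ are nonzero at $z$ and $z'$, then
\[
\|F_4-F_4'\|\ge R\sqrt{\omega^2+\omega'^2-\omega\omega'}\ge\tfrac R2(\omega+\omega')\ge\|\omega u-\omega'u'\| .
\]
In every other case, $\|F_3-F_3'\|=\|\omega u-\omega'u'\|$. Since $b=F_1+F_2+\omega u$, we get $\|b-b'\|\le\sqrt3\,\|F-F'\|$. This gives the left inequality in \eqref{eq:bilip}.

The map $F$ is Lipschitz, and almost everywhere at most one $\nabla\omega_{ji}$ is nonzero. The product rule gives
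\[
\|\nabla F\|_F^2\le C(n+R^2k)\le Cnm\qquad\text{almost everywhere}.
\]
The remaining part of $\nabla G_\Theta$ is constant. Thus, for an absolute constant $C_2\ge4$, we have the following.

\begin{lemma}\label{lm:class}
For valid $\Theta$, the generator $G_\Theta$ belongs to $\mathcal G(L,C_2\sqrt{nm},C_2\sqrt{nm})$.
\end{lemma}

\noindent\textbf{\textit{Removing the training stage:}}
Consider a scheme with $S\le2^{c_1k/3}$ and $1\le Q\le2^{c_1m/3}$. On invalid tables, let it behave arbitrarily within these budgets. We bound the probability of \emph{success}, meaning $\|\hat z-z^*\|\le c_2R$, over both $\Theta$ and $z^*=(a^*,b^*,v^*)$. By conditioning, we may assume that the scheme is deterministic. We let each evaluation reveal the whole entry that determines it.

Put $j^*=\tilde\iota(a^*)$ and $i^*=\iota(b^*)$. Lemma~\ref{lm:cells} gives $\pi_j=\Prob\{j^*=j\}\le2^{-c_1k}$ for every $j$. Write $\Theta_j$ for row $j$.

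Suppose first that training stores an $S$-bit string $A=A(\Theta)$. Let the set $U$ contain $j^*$ and, independently, each other row index with probability $q=1/(100Q)$. Give the recovery stage $U$, $a^*$, $v^*$ and all rows outside $U$. Make it abort if it asks for a row in $U\setminus\{j^*\}$. Its original queries do not depend on the random choice of $U$, so this loses at most $qQ=0.01$ in success probability. The outcome is now a function of $\Theta_{j^*}$ and $(z^*,U,\Theta_{U^c},A)$.

Let $U_0$ contain every row index independently with probability $q$. Given $j^*=j$, the set $U$ has the law of $U_0$ conditioned on $j\in U_0$. For each fixed $U_0$, independence of the rows gives the mutual information bound
\[
\sum_{j\in U_0}I(\Theta_j;A\mid\Theta_{U_0^c})\le I(\Theta_{U_0};A\mid\Theta_{U_0^c})\le S .
\]
The row $\Theta_{j^*}$ is independent of $(z^*,U,\Theta_{U^c})$. Consequently, for $k\ge C$,
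\begin{align*}
I(\Theta_{j^*};\,z^*,U,\Theta_{U^c},A)
&=\frac1q\,\E_{U_0}\sum_{j\in U_0}\pi_j\,I(\Theta_j;A\mid\Theta_{U_0^c})\\
&\le100\,SQ\,2^{-c_1k}\le10^{-4}.
\end{align*}
By Pinsker's inequality, we may replace $\Theta_{j^*}$ by a fresh independent row, in both the signal and the evaluations. This changes the success probability by at most $0.01$.

Suppose instead that training makes $S$ evaluations. They do not depend on $z^*$, so they touch row $j^*$ with probability at most $S2^{-c_1k}\le0.01$. Take $U=\{j^*\}$ and let $A$ be empty. The recovery stage can replay the training from the other rows, aborting if it needs row $j^*$.

In either case, at a cost of at most $0.02$, we reach an experiment in which $b^*$, the row $\Theta_{j^*}$, and the side information $\Xi=(a^*,v^*,U,\Theta_{U^c},A)$ are independent. The procedure reads at most $Q$ entries of that row.

\medskip\noindent\textbf{\textit{Searching one row:}}
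With probability at least $0.98$, we have $\omega(z^*)=1$. By \eqref{eq:hard}, the signal is then a fixed function of $a^*$, $v^*$, $r(b^*)$ and
\[
Y=\big(\epsilon_{j^*i^*}\odot\operatorname{sign}u(b^*),\ \xi_{j^*i^*}\big),
\]
where $\operatorname{sign}0=1$. At a further cost of $0.02$, give the procedure this function in place of the signal in all cases.

Let $\Theta'$ be row $j^*$ with entry $i^*$ resampled. The pair $Y$ is uniform whatever $b^*$ is, so $b^*$, $Y$, $\Theta'$ and $\Xi$ are independent. Run the procedure with answers taken from $\Theta'$. This run is a function of $(r(b^*),Y,\Theta',\Xi)$, so it is conditionally independent of $b^*$ given $r(b^*)$. By Lemma~\ref{lm:cells}, it reads entry $i^*$ with probability at most $Q2^{-c_1m}\le0.01$. Otherwise it coincides with the run on the original row.

Let $\hat b$ be the $b$-part of its output. Two points within $c_2R$ of $\hat b$ are within $2c_2R$ of each other. Conditional independence, the Cauchy--Schwarz inequality and \eqref{eq:far} give
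\[
\Prob\{\|\hat b-b^*\|\le c_2R\}\le\Prob\{\|b-b'\|\le2c_2R\}^{1/2}\le0.01 .
\]
The original scheme therefore succeeds with probability at most $0.06$, averaged over $\Theta$. The same holds after averaging over the scheme's randomness. Since $\Theta$ is valid with probability at least $0.99$, we obtain the last lemma.

\begin{lemma}\label{lm:lower}
If $S\le2^{c_1k/3}$ and $Q\le2^{c_1m/3}$, then for every $(S,Q)$-scheme there is a valid $\Theta$ such that, on $G_\Theta$,
\[
\Prob\big\{\|\hat z-z^*\|\le c_2\sqrt{nm/k}\big\}\le0.1 .
\]
\end{lemma}

It remains to choose the integers. Given $\Gamma$ and $k$ as in part (c), put
\[
\gamma=\Gamma/C_2,\qquad m=\min\{k,\lfloor\gamma\rfloor\},\qquad n=\lfloor\gamma^2/m\rfloor .
\]
Then $m$ is sufficiently large, $m\le n$, and $\gamma^2/2\le nm\le\gamma^2$. Also $n\le\max\{\gamma^2/k,2\gamma\}\le L/2$, so $n+k\le L$. By Lemma~\ref{lm:class}, valid tables give generators in $\mathcal G(L,\Gamma,\Gamma)$. Finally $m\ge\min\{k,\Gamma\}/(2C_2)$, so Lemma~\ref{lm:lower} applies when $c$ is small enough. This proves part (c) and completes the proof of Theorem~\ref{thm:main}.

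\section{CONCLUSION}
For stably invertible Lipschitz generators with Gaussian latent variables, the standard deviation $\Gamma$ of the Jacobian governs the number of evaluations needed for accurate recovery. For $C\le\Gamma\le L/2$, the hardest generators require $2^{\Omega(\Gamma)}$ evaluations even with a pretrained projector of $2^{cL}$ bits. Retraining needs at most $2^{O(\Gamma\sqrt{\log L})}$, up to polynomial factors. We have not closed the factor $\sqrt{\log L}$ between these exponents. We also leave open whether polynomially many evaluations suffice at constant distortion.

\end{document}
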